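\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\alph*)}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\cv}{\mathfrak c}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\X}{\mathbf X}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Bd}{B^{\downarrow}}

\title{The coverage error of confidence regions for excursion sets:\\ exact rate, leading constant and a bootstrap correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
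Coverage Probability Excursion (CoPE) sets enclose the excursion set of a spatial function with a probability whose limit was found by Sommerfeld, Sain and Schwartzman. We determine the error in this limit theorem. Under the original assumptions, we identify its order up to a logarithmic factor and the error of the central limit theorem. For rough, possibly non-stationary noise with Hurst index $H\in(0,1)$, in any dimension, we find the leading term exactly. With $n$ Gaussian observations the sets undercover by a positive constant times $n^{-H/(2-2H)}$, even if the true contour and covariance are used to calibrate them. For general linear models we give a modified multiplier bootstrap whose rate does not deteriorate as $H$ decreases.
\end{abstract}

\section{Introduction}

A climate model produces one temperature map per year, and one wants to know where the mean warming exceeds $2^\circ$C. \citet{SSS} answer this question with an inner and an outer region, calibrated by a limit theorem to enclose the true region with probability $90\%$. Only a few dozen maps are available, so it matters how far the actual probability is from its limit, and on which side it lies.

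In general, let $\hat\mu_n$ estimate a function $\mu$ on a compact set $S\subset\RR^N$. Suppose that the standardized error $G_n=(\hat\mu_n-\mu)/(\tau_n\sigma)$ converges to a Gaussian field $G$. The CoPE sets for $A_c=\{\mu\ge c\}$ and their coverage probability are
\begin{equation}\label{eq:cope}
\hat A_c^\pm=\Big\{s:\frac{\hat\mu_n(s)-c}{\tau_n\sigma(s)}\ge\pm a\Big\},\qquad
P_n(a)=P\big[\hat A_c^+\subset A_c\subset\hat A_c^-\big].
\end{equation}
Theorem 1 of \citet{SSS} states that
\begin{equation}\label{eq:sss}
P_n(a)\to\Psi(a):=P\Big[\sup_{\partial A_c}|G|\le a\Big].
\end{equation}
No smoothness of $G$ is needed for this limit. We show that smoothness decides how accurate it is.

First, under the same assumptions, we replace \eqref{eq:sss} by a non-asymptotic inequality. Apart from the error $\rho_n$ of the central limit theorem, it is sharp up to a logarithm for every $\mu$ and $G$. Second, if $G$ looks locally like a fractional Brownian field of index $H$ and $\mu$ crosses $c$ transversally, we prove
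\[
P_n(a)=\Psi(a)-\big(\kappa_{H,N}J(a)+o(1)\big)\,\tau_n^{H/(1-H)}+O(\rho_n).
\]
Here $\kappa_{H,N}>0$ is universal, and $J(a)>0$ is a weighted density of the supremum of $|G|$ on the contour. This is our main result. For $H<1/2$ the new term is larger than the standard error $\tau_n$. Third, we give a data-driven threshold whose rate of accuracy does not depend on $H$.

Earlier work on the coverage of such regions falls into two groups. The first widens the scope of \eqref{eq:sss}. \citet{MSN} treat unions and intersections of excursion sets. \citet{TRS} remove the condition on the level set and allow families of thresholds, and \citet{MT} allow piecewise continuous limits. These papers identify the limiting coverage. \citet{RTS} invert simultaneous confidence bands, which is conservative for a single level. The second group concerns kernel density estimators, for which \citet{MP}, \citet{CGW} and \citet{QP} give upper bounds on the coverage error of bootstrap regions. We know of no earlier lower bound or second-order term for \eqref{eq:sss}.

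Our expansion resembles the continuity correction of \citet{BGK}, and it depends on how a random function looks near its maximum. For Brownian motion this approach goes back to \citet{AGP}. For one-parameter rough fractional Brownian motion, the local picture was recently described by \citet{Monch}, who also conditions on finite grids. We need it for non-stationary fields, on and off a curved hypersurface, with the height of the maximum prescribed. We prove the required version in the appendix.

\subsubsection*{Outline of the paper}

Section \ref{sec:error} contains the general inequality and the expansion. Section \ref{sec:glm} specializes them to linear models and presents the corrected algorithm. Section \ref{sec:example} works out an example in closed form. The appendix contains the proofs.

\section{The coverage error of CoPE sets}\label{sec:error}

\subsection{The rate under the original assumptions}

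We start from the setting of \citet{SSS}, leaving out the trivial case of an empty contour. Boundaries are taken relative to $S$, and $\|\cdot\|$ is the supremum norm on $S$.

\begin{assumption}\label{as:1}
\begin{enumerate}
\item $\mu$ is continuous, and $\Gamma:=\{\mu=c\}$ is non-empty and equals $\partial A_c$.
\item Each $\hat\mu_n$ is continuous.
\item $\sigma$ is positive and continuous, $0<\tau_n\to0$, and $G_n\to G$ weakly in $C(S)$, where $G$ is a centered Gaussian field with unit variance.
\end{enumerate}
\end{assumption}

Put $f=(\mu-c)/\sigma$ and, for $g\in C(S)$,
\begin{equation}\label{eq:T}
T_\tau(g)=T^f_\tau(g)=\max\Big\{\sup_{f\le0}\big(g+f/\tau\big),\ \sup_{f\ge0}\big(-g-f/\tau\big)\Big\},\qquad T_0(g)=\sup_\Gamma|g|.
\end{equation}
Then $0\le T_0(g)\le T_\tau(g)\le\|g\|$, and $T_{\tau_n}(G_n)$ is the infimum of the thresholds $a$ that give coverage. The \emph{band distance} between two continuous random fields is
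\[
\rho(\xi,\xi')=\sup_{l,u:S\to[-\infty,\infty]}\big|P[l\le\xi\le u]-P[l\le\xi'\le u]\big|.
\]
The two sources of error in \eqref{eq:sss} are measured by
\[
\rho_n=\rho(G_n,G),\qquad \Delta_n=E\big[T_{\tau_n}(G)-T_0(G)\big].
\]

\begin{thm}\label{thm:rate}
Under Assumption \ref{as:1}, $\rho_n\to0$ and $\Delta_n\to0$, and the following hold.
\begin{enumerate}
\item For all $n$ and all $a\ge0$,
\[
-\rho_n\le\Psi(a)-P_n(a)\le E\big[\|G\|\,(T_{\tau_n}(G)-T_0(G))\big]+\rho_n .
\]
\item For all large $n$ with $\Delta_n>0$, and with $b_n=2\sqrt{\log(1/\Delta_n)}$,
\[
\frac{\Delta_n}{2b_n}-\rho_n\le\sup_{a\ge0}|P_n(a)-\Psi(a)|\le2b_n\Delta_n+\rho_n .
\]
\item If $G$ has Lipschitz paths and $|f|\ge\dist(\cdot,\Gamma)/K$ for some $K>0$, then this supremum is at most $C\exp(-\tau_n^{-2}/C)+\rho_n$ for some constant $C$.
\end{enumerate}
\end{thm}

In particular, \eqref{eq:sss} holds uniformly in $a$. Compare this with coverage of the contour alone. The closure of $\hat A_c^-\setminus\hat A_c^+$ contains $\Gamma$ if $T_0(G_n)<a$, and only if $T_0(G_n)\le a$. The probability of that event is therefore always within $\rho_n$ of $\Psi(a)$. Thus $\Delta_n$ is the price of enclosing the excursion set rather than just its contour.

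\subsection{The leading term for rough fields}

Let $\cv$ be the correlation function of $G$, and let $v(s,t)=E(G(s)-G(t))^2$.

\begin{assumption}\label{as:2}
\begin{enumerate}
\item $\Gamma$ lies in the interior of $S$, $f$ is $C^1$ near $\Gamma$, and $\nabla f\ne0$ on $\Gamma$.
\item $|\cv(s,t)|<1$ for distinct $s,t\in\Gamma$.
\item There are $H\in(0,1)$ and invertible matrices $\Lambda(s)$, continuous in $s\in\Gamma$, such that, uniformly in $s\in\Gamma$,
\[
v(s+x,s+y)=|\Lambda(s)(x-y)|^{2H}+o(|x|^{2H}+|y|^{2H})\qquad\text{as }x,y\to0 .
\]
\item There are $K>0$ and $\eta\in(0,H]$ such that, for $s,x,y\in S$ with $|x-s|\le|y-s|$,
\[
\big|\cov[G(x)-G(s),G(y)-G(s)]\big|\le K|x-s|^{H+\eta}|y-s|^{H-\eta}.
\]
\end{enumerate}
\end{assumption}

Part (d) says that increments on very different scales are weakly correlated. With $x=y$ it gives $v(s,t)\le K|s-t|^{2H}$. Parts (b)--(d) hold, with $\eta=\min(H,1-H)$, for
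\begin{equation}\label{eq:example}
\cv(s,t)=\cv_0(|\phi(s)-\phi(t)|),\qquad \cv_0'(r)\sim-\lambda r^{2H-1}\quad(r\downarrow0),
\end{equation}
where $\lambda>0$, $\phi$ is a $C^2$ diffeomorphism of $\RR^N$, and $\cv_0$ is $C^1$ with $|\cv_0|<1$ on $(0,\infty)$. Indeed, (c) holds with $\Lambda=(\lambda/H)^{1/(2H)}D\phi$, and (d) follows from $|\cv_0(r)-\cv_0(r')|\le C|r^{2H}-r'^{2H}|$ on bounded intervals. The family includes the powered exponential and Mat\'ern models of index $H$, and their non-stationary deformations.

\begin{defn}\label{def:kappa}
Let $B$ be the centered Gaussian field on $\RR^N$ with $B(0)=0$ and $E(B(x)-B(y))^2=|x-y|^{2H}$. Let $\Pi=\{x_N=0\}$. Let $\Bd$ be the weak limit, as $\varrho\to\infty$, of $B$ conditioned on $B\le0$ on $\Pi\cap\{1/\varrho\le|x|\le\varrho\}$. Put
\[
\kappa=\kappa_{H,N}=E\sup_{x_N\ge0}\big(\Bd(x)-x_N\big),\qquad
w(s)=\big|\Lambda(s)^{-T}\nabla f(s)\big|^{-H/(1-H)}\quad(s\in\Gamma).
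\]
\end{defn}

\begin{thm}\label{thm:main}
The field $\Bd$ exists, and $0<\kappa<\infty$. Suppose that Assumptions \ref{as:1} and \ref{as:2} hold, and put $\ve_n=\tau_n^{H/(1-H)}$.
\begin{enumerate}
\item Uniformly for $a$ in compact subsets of $(0,\infty)$,
\[
\Big|P_n(a)-P\Big[\sup_{s\in\Gamma}\big(|G(s)|+\kappa\,\ve_nw(s)\big)\le a\Big]\Big|\le\rho_n+o(\ve_n).
\]
\item For each $a>0$ the limit
$J(a)=\lim_{z\downarrow0}z^{-1}\big(\Psi(a)-P[\,|G|\le a-zw\text{ on }\Gamma\,]\big)$
exists in $(0,\infty)$, and
\[
\big|P_n(a)-\Psi(a)+\kappa J(a)\,\ve_n\big|\le\rho_n+o(\ve_n).
\]
\end{enumerate}
\end{thm}

Suppose that $\rho_n=o(\ve_n)$. By (b), the threshold with $\Psi(a)=1-\alpha$ undercovers for all large $n$, by an amount of exact order $\ve_n$. By (a), the $(1-\alpha)$-quantile of $\sup_\Gamma(|G|+\kappa\ve_nw)$ gives coverage $1-\alpha+o(\ve_n)$.

The exponent has a simple origin. At distance $r$ from the contour, the noise can gain about $r^H$ while the signal costs about $r/\tau_n$. The two balance at $r=\tau_n^{1/(1-H)}$. The gain matters only near the point where $|G|$ is largest on $\Gamma$, and there the magnified field looks like $\Bd$. Most of the proof goes into showing that this local picture does not depend on the rest of the field, and that distant points do not contribute.

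\section{Corrected CoPE sets for general linear models}\label{sec:glm}

\subsection{Coverage probabilities}

Consider the model
\[
\mathbf Y(s)=\X\mathbf b(s)+\sigma(s)\mathbf z(s),\qquad s\in S.
\]
The design $\X$ is an $n\times p$ matrix of fixed rank $p$. The entries $z_1,\dots,z_n$ of $\mathbf z$ are independent copies of a centered, unit variance field $z$ with correlation $\cv$. The target is $\mu=b_1$, and $\hat\mu_n$ is its least squares estimator. With $\tau_n^2=[(\X^T\X)^{-1}]_{11}$ we have $G_n=\sum_jq_jz_j$, where $q=\tau_n^{-1}\X(\X^T\X)^{-1}e_1$ is a unit vector.

\begin{assumption}\label{as:3}
For some $K>0$ and $H\in(0,1)$:
\begin{enumerate}
\item Assumption \ref{as:1}(a) holds, and $\sigma$ is positive and continuous.
\item $1/K\le\sqrt n\,\tau_n\le K$ and $\max_j|q_j|\le K/\sqrt n$.
\item $z$ has continuous paths and $v(s,t)\le K|s-t|^{2H}$. For all $s,t$, every linear combination $\xi$ of $z(s)$ and $z(t)$ with unit variance satisfies $E\exp(\xi^2/K)\le2$.
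\end{enumerate}
\end{assumption}

The two-period climate design of \citet{SSS} satisfies (b), with $\tau_n=2/\sqrt n$ and $q_j=\pm1/\sqrt n$.

\begin{prop}\label{prop:glm}
Assumption \ref{as:3} implies Assumption \ref{as:1}, with $\rho_n=O(n^{-1/4}\log^{5/4}n)$. If $z$ is Gaussian, then $\rho_n=0$. Hence, if Assumption \ref{as:2} also holds, then for $a>0$
\[
\Psi(a)-P_n(a)\sim\kappa J(a)\,\tau_n^{H/(1-H)}\asymp n^{-H/(2-2H)}.
\]
This holds for every $H\in(0,1)$ if $z$ is Gaussian, and for $H<1/3$ in general.
\end{prop}

Since $H$ can be small, no polynomial rate is valid throughout the setting of \eqref{eq:sss}. The restriction $H<1/3$ comes only from the central limit theorem of \citet{CCKK22}. Recent preprints give rates close to $n^{-1/2}$ for rectangles without covariance restrictions \citep{CCKK26,LM}. We do not rely on them. A bound of that order, inserted in our proof, would extend the range to $H<1/2$.

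\subsection{Algorithm}

Using Theorem \ref{thm:main}(a) directly would require $H$, $\kappa$ and $w$. We avoid them by bootstrapping the whole functional $T_\tau$, where the original method bootstraps $T_0$. The estimate of $f$ is smoothed first, because on the critical scale its noise is as large as the variation of $f$ itself.

Fix an integer $m\ge2$. Let $\mathcal K$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,m-1$.

\begin{alg}\label{alg}
\begin{enumerate}
\item Compute $\hat\mu_n$, the residual vector $\mathbf R(s)$, $\hat\sigma(s)=n^{-1/2}|\mathbf R(s)|$ and $\hat f=(\hat\mu_n-c)/\hat\sigma$.
\item Let $h=(\log n/n)^{1/(2m)}$. Put $\tilde f(s)=\int\mathcal K(y)\hat f(s+hy)\,dy$ if the closed ball of radius $h$ about $s$ lies in $S$. Put $\tilde f(s)=\hat f(s)$ otherwise.
\item Let $G^*(s)=\sum_jg_jR_j(s)/|\mathbf R(s)|$, with independent standard normal $g_j$. Let $\hat a$ be the $(1-\alpha)$-quantile of $T^{\tilde f}_{\tau_n}(G^*)$ given the data.
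\item Return the sets \eqref{eq:cope} with $\hat a$ and $\hat\sigma$ in place of $a$ and $\sigma$.
\end{enumerate}
\end{alg}

\begin{assumption}\label{as:4}
\begin{enumerate}
\item Assumption \ref{as:2}(a) holds, and $f$ is $C^m$ near $\Gamma$.
\item For some $K>0$, we have $|\cv(s',t')-\cv(s,t)|\le K\delta(1-\cv(s,t)^2)$ whenever $\delta\le1/K$, $|s'-s|\le\delta$, $|t'-t|\le\delta$ and $|(s'-t')-(s-t)|\le\delta|s-t|$.
\end{enumerate}
\end{assumption}

Part (b) holds for \eqref{eq:example}, because such a move changes $|\phi(s)-\phi(t)|$ by a factor $1+O(\delta)$.

\begin{thm}\label{thm:boot}
Let $\alpha\in(0,1)$. Under Assumptions \ref{as:3} and \ref{as:4}, the sets of Algorithm \ref{alg} satisfy
\[
\Big|P\big[\hat A_c^+\subset A_c\subset\hat A_c^-\big]-(1-\alpha)\Big|\le\rho_n+O\Big(\Big(\frac{\log n}{n}\Big)^{\frac{m-1}{2m}}\log n\Big).
\]
\end{thm}

Suppose that Assumption \ref{as:2} also holds. Then these data-driven sets have a coverage error of smaller order than the sets calibrated by \eqref{eq:sss} with the true contour and covariance. This is so for $H<1/3$ in general, and for $H<(m-1)/(2m-1)$ if the noise is Gaussian.

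\section{An example}\label{sec:example}

Let $S$ be an interval, and let the noise be Gaussian with $\cv(s,t)=e^{-|s-t|/\ell}$. Suppose that $f$ is $C^1$ and has a single zero, which is interior and has slope $g>0$. Then $H=1/2$, $\Lambda=2/\ell$ and $w=2/(g\ell)$. For $N=1$ the conditioning in Definition \ref{def:kappa} is void, so $\kappa=E\sup_{x\ge0}(B(x)-x)=1/2$. Write $\varphi$ for the standard normal density. Then $J(a)=2\varphi(a)w$, and
\[
P_n(a)=\Psi(a)-\frac{2\varphi(a)}{g\ell}\,\tau_n+o(\tau_n).
\]
At the nominal level $90\%$, with $g\ell=1$ and $\tau_n=60^{-1/2}$, the leading term is $2.7$ percentage points. For $H=1/4$ the leading term has order $n^{-1/6}$, and halving it takes $64$ times as many observations.

The results have some limits. We have evaluated $\kappa$ only for $(H,N)=(1/2,1)$. Theorems \ref{thm:main} and \ref{thm:boot} exclude contours that reach the edge of $S$. We do not expand the coverage of the original bootstrap with an unsmoothed plug-in contour. Finally, like \eqref{eq:sss}, all results concern fields observed on the whole of $S$.

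\appendix
\section{Proofs}

The letter $C$ denotes a positive constant that may change from line to line.

\subsection{The general rate}

The first lemma refines a monotonicity argument for the density of a Gaussian maximum \citep{Ylv,CCK15}.

\begin{lem}\label{lem:anti}
Let $G$ be a continuous, centered, unit variance Gaussian field on $S$. Let $T(g)=\sup_{i\in I}(\iota_ig(s_i)-b_i)$ be finite, where $\iota_i=\pm1$. Let $T'$ be $1$-Lipschitz on $C(S)$. Then for every $a$,
\[
P[T'(G)\le a<T(G)]\le E\big[\|G\|(T(G)-T'(G))_+\big].
\]
In particular, the distribution function of $T(G)$ is Lipschitz with constant $E\|G\|$.
\end{lem}

\begin{proof}
By separability and monotone convergence we may take $I$ finite. Fix $i$ and put $z=\iota_iG(s_i)$. Condition on $G-z\iota_i\cv(s_i,\cdot)$, which is independent of $z$. Since $|\cv|\le1$, the values of $z$ for which $i$ is the first maximizing index form an increasing set $J$. For the same reason, $d(z)=T-T'=z-b_i-T'$ is non-decreasing on $J$.

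Let $J_0=\{z\in J:T'\le a<T\}$. On $J_0$ we have $0<z-b_i-a\le d(z)$. Hence $J_0\cap(-\infty,y]$ has length at most $d(y)_+1_J(y)$, and
\[
\int_{J_0}\varphi(z)\,dz\le\int_{J_0}\int_z^\infty|y|\varphi(y)\,dy\,dz\le\int_J|y|\,d(y)_+\varphi(y)\,dy .
\]
Take expectations and sum over $i$. For the last claim take $T'=T-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Every band is trivial or has the form $\{T\le0\}$, with $T$ as in Lemma \ref{lem:anti}. So $\rho_n$ is at most $1+E\|G\|$ times the Prokhorov distance between $G_n$ and $G$, which tends to zero. By compactness, $T_\tau(g)\downarrow T_0(g)$ as $\tau\downarrow0$. Hence $\Delta_n\to0$ by dominated convergence.

Coverage means that $G_n+f/\tau_n<a$ on $\{f<0\}$ and $G_n+f/\tau_n\ge-a$ on $\{f\ge0\}$. The closure of $\{f<0\}$ is $\{f\le0\}$. So the coverage event lies between $\{T_{\tau_n}(G_n)<a\}$ and $\{T_{\tau_n}(G_n)\le a\}$. The second event is a band, and the first is an increasing union of bands. The function $F_\tau(a):=P[T_\tau(G)\le a]$ is continuous, so
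\begin{equation}\label{eq:reduce}
|P_n(a)-F_{\tau_n}(a)|\le\rho_n .
\end{equation}
Since $\Psi(a)-F_\tau(a)=P[T_0(G)\le a<T_\tau(G)]$, Lemma \ref{lem:anti} gives (a).

Gaussian concentration gives $E[\|G\|^2;\|G\|>b_n]=\Delta_n^{2-o(1)}$. The upper bound in (b) now follows from (a). The lower bound follows from
\[
\Delta_n=\int_0^\infty(\Psi-F_{\tau_n})(a)\,da\le b_n\sup_a(\Psi-F_{\tau_n})(a)+E(\|G\|-b_n)_+ .
\]
For (c), compare each point with a nearest point of $\Gamma$. This shows that $T_\tau(G)=T_0(G)$ unless the Lipschitz constant of $G$ exceeds $1/(K\tau)$. That constant has Gaussian tails by Fernique's theorem.
\end{proof}

\subsection{Gaussian fields conditioned to stay between walls}

A \emph{system} consists of a number $R$, a compact set $\Omega\subset\RR^N$, a continuous centered Gaussian field $W$ on $\Omega$ with $W(0)=0$, a finite set $D\subset\Omega\setminus\{0\}$, and walls $l<u$ on $D$. We allow $l=-\infty$. Let $\nu$ be the law of $W$ given that $l\le W\le u$ on $D$. For $x\neq0$ put
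\[
k(x)=\lfloor\log|x|\rfloor,\qquad U(x)=W(x)/|x|^H,\qquad Q(x,y)=\cov[U(x),U(y)].
\]
The sets $\Omega_k=\{x\in\Omega:k(x)=k\}$ are called \emph{shells}. We write $Q^0$ for the kernel $Q$ in the case $W=B$.

A sequence of systems with $R\to\infty$ is \emph{admissible} if the following hold with fixed $K\ge1$ and $0<\eta\le\min(H,1-H)$.
\begin{enumerate}[label=(W\arabic*)]
\item $\{|x|\le R/K\}\subset\Omega\subset\{|x|\le KR\}$, $E(W(x)-W(y))^2\le K|x-y|^{2H}$, and $|Q(x,y)|\le Ke^{-\eta|k(x)-k(y)|}$.
\item $\lim_{\vt\downarrow0}\limsup_{R\to\infty}\sup_{0<|x|,|y|\le\vt R}|Q(x,y)-Q^0(x,y)|=0$.
\item $|x|\ge R^{-K}$ on $D$, and $\dist(\cdot,D\cup\{0\})\to\dist(\cdot,\Pi)$ locally uniformly.
\item On $D$ we have $l\le-R^H/K$ and $0\le u(x)\le K|x|^{2H}R^{-H}$. If $|x|>\sqrt R$, then also $u(x)\ge|x|^{2H}R^{-H}/K$.
\end{enumerate}
The kernel $Q^0$ itself has the decay in (W1). In this subsection, constants may depend on the sequence, and assertions hold for all its sufficiently late members.

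Fix $\gamma\in(0,H)$ by $(H-\gamma)/(1-\gamma)=H/8$. For $k\le\log(KR)+1$ let
\[
\Theta_k=\Theta_k(W)=\sup\Big\{\frac{|W(x)-W(y)|}{|x-y|^\gamma e^{k(H-\gamma)}}:\ x\ne y\in\Omega,\ |x|,|y|\le e^{k+1}\Big\}.
\]
Note that $|U|\le\Theta_k$ on $\Omega_k$. Suppose that the law of $W$ is reweighted by a log-concave function of finitely many values. The variance inequality of \citet{BL}, applied to exponential tilts, shows that the centered increments remain sub-Gaussian with variance proxy $K|x-y|^{2H}$. Under any such law, chaining therefore gives
\begin{equation}\label{eq:chain}
P[\Theta_k(W-EW)>C(1+t)]\le e^{-t^2},\qquad t\ge0 .
\end{equation}

For finitely supported $\zeta$ put $|\zeta|_k=\sum_{k(x)=k}|\zeta_x|$. We use weights $\omega_k=e^{-\theta|k-k_*|}$, and write $\omega(x)=\omega_{k(x)}$ and $\|\zeta\|_\omega^2=\sum_k\omega_k^2|\zeta|_k^2$. Part (a) of the next lemma is a version of the IMS localization formula from spectral theory.

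\begin{lem}\label{lem:coer}
There are $\vt,\theta_0,\delta_0>0$ such that the following hold for all $k_*$ and $\theta\le\theta_0$, with $c_1=\vt^{2H}/(2K)$.
\begin{enumerate}
\item $|\langle\omega^2\zeta,Q\zeta\rangle-\langle\omega\zeta,Q\omega\zeta\rangle|\le C\theta^2\|\zeta\|_\omega^2$.
\item If $\zeta\ge0$ is supported in $\{|x|\le\vt R\}$, then $\langle\omega^2\zeta,Q\zeta\rangle\ge\|\zeta\|_\omega^2/C$.
\item With probability at least $R^{-C}$, the unconditioned field satisfies $|W(x)|\le c_1R^H/2$ for all $|x|\ge R^{-K}$, and $U(x)\le-2\delta_0$ for all $R^{-K}\le|x|\le\vt R$.
\end{enumerate}
Parts (a) and (b) also hold for $Q^0$.
\end{lem}

\begin{proof}
(a) The difference equals $\frac12\sum_{x,y}(\omega(x)-\omega(y))^2\zeta_xQ(x,y)\zeta_y$. With $j=|k(x)-k(y)|$ we have $(\omega(x)-\omega(y))^2\le\omega(x)\omega(y)\theta^2j^2e^{\theta j}$. Take $\theta_0\le\eta/2$, and use (W1) and Young's convolution inequality.

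(b) Let $\ell_k=\frac12(U(e^ke_1)+U(-e^ke_1))$ and $\varrho=e^{-k}|x|$. If $W=B$, concavity and strict subadditivity of $t\mapsto t^H$ give
\[
\cov[\ell_k,U(x)]\ge\frac{1+\varrho^{2H}-(1+\varrho^2)^H}{2\varrho^H}>0 .
\]
Let $2c_0$ be the minimum of this bound over $\varrho\in[1,e]$. Choose $\delta>0$ with $\sum_j\min(\delta,Ce^{-\eta|j|})\le c_0$. By (W1) and (W2) there is $\vt\le1/K$ such that, for $e^k,|x|\le\vt R$,
\begin{equation}\label{eq:pos}
\cov[\ell_k,U(x)]\ge2c_01\{k(x)=k\}-\min(\delta,Ce^{-\eta|k-k(x)|}).
\end{equation}
Thus $\sum_k|\zeta|_k\ell_k$ has covariance at least $c_0\sum_k|\zeta|_k^2$ with $\sum_x\zeta_xU(x)$. Its variance is at most $C\sum_k|\zeta|_k^2$. The Cauchy--Schwarz inequality gives $\langle\zeta,Q\zeta\rangle\ge\sum_k|\zeta|_k^2/C$. Apply this to $\omega\zeta$, use (a), and decrease $\theta_0$.

(c) Let $\ell$ be the sum of the $\ell_k$ with $R^{-K}/e\le e^k\le\vt R$, and let $h(x)=\cov[\ell,U(x)]$. Then $E\ell^2\le C\log R$ and $|h|\le C$. By \eqref{eq:pos}, $h\ge c_0$ for $R^{-K}\le|x|\le\vt R$. For small $\delta_0$, the required event therefore contains
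\[
\big\{|U+3\delta_0h/c_0|\le\delta_0\text{ on }\Omega\cap\{|x|\ge R^{-K}\}\big\}.
\]
By the Cameron--Martin formula and symmetry, the shift by $3\delta_0h/c_0$ costs at most a factor $R^{-C}$ in probability. It remains to bound the probability that $|U|\le\delta_0$ on $O(\log R)$ shells.

On one shell, this event is implied by $\{\Theta_k\le C\}$ together with $|U|\le\delta_0/2$ at each point of a net of bounded size. All of these events are symmetric and convex, and their probabilities are bounded below. The Gaussian correlation inequality \citep{Royen} says that an intersection of symmetric convex events has at least the product of their probabilities. This gives $R^{-C}$.
\end{proof}

We next replace the walls by smooth functions. A \emph{penalty} is a finite sum $V=\sum_iV_i(U(x_i))$ with $x_i\in\Omega$ and $|x_i|\ge R^{-K}$. Each $V_i$ is non-negative, convex, monotone and smooth, with bounded first and second derivatives. Each term has one of two types:
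\begin{itemize}
\item \emph{near}: $|x_i|\le\vt R$, and $V_i$ vanishes on $(-\infty,-\delta_0]$;
\item \emph{far}: $V_i(z)=0$ for $|z|\le c_1(R/|x_i|)^H$.
\end{itemize}
Let $P_V$ be the law of $W$ reweighted by $e^{-V}$. Put $\lambda_i=V_i'(U(x_i))$ and $M_k=\sum_{k(x_i)=k}E_V|\lambda_i|$. With $\theta_1=\min\{\theta_0,\eta(1-\gamma/H)/2\}$, let
\[
\beta_k=1+(e^k/R)^{\theta_1}\log R .
\]
Then $\beta_k\to1$ for fixed $k$, and $\beta_k\le C(1+k)$ for $0\le k\le\log(KR)+1$.

\begin{lem}\label{lem:mass}
Uniformly over all penalties,
\begin{enumerate}
\item $\sum_{i\text{ far}}|Q(x,x_i)|\,E_V|\lambda_i|\le C(|x|/R)^\eta\log R$;
\item $M_k\le C\beta_k$;
\item $P_V[\Theta_k>C(\beta_k+t)]\le e^{-t^2}$ for $t\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $Z(\mathbf t)=E\exp(-\sum_iV_i(U(x_i)+t_i))$ is log-concave by Pr\'ekopa's theorem. Its tangent inequality at zero reads
\begin{equation}\label{eq:tangent}
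\sum_it_iE_V\lambda_i\le\log\big(Z(0)/Z(\mathbf t)\big).
\end{equation}
Take $t_i=\delta_0$ for near terms. For far terms take $t_i=\pm\frac12c_1(R/|x_i|)^H$, with the sign of $V_i'$. Lemma \ref{lem:coer}(c) gives $Z(\mathbf t)\ge R^{-C}$, and $Z(0)\le1$. Hence
\[
\sum_{i\text{ far}}(R/|x_i|)^HE_V|\lambda_i|\le C\log R .
\]
Since $|Q(x,x_i)|\le C(|x|/|x_i|)^\eta$ and $\eta\le H$, this proves (a). It also proves (b) for the far terms.

Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\bar U(x):=E_VU(x)=-\sum_iQ(x,x_i)E_V\lambda_i .
\end{equation}
By \eqref{eq:chain} there is $C_0$ such that $U-\bar U\le C_0$ on $\Omega_k$ with $P_V$-probability at least $1/2$. Take $t_i=-\bar U(x_i)-C_0-\delta_0$ for the near terms in $\Omega_k$, and $t_i=0$ for all other terms. The shifted terms vanish on that event, so $Z(\mathbf t)/Z(0)\ge1/2$.

Let $\zeta_x$ be the sum of $E_V\lambda_i$ over the near terms at $x$. From \eqref{eq:tangent}, \eqref{eq:ibp} and (a),
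\[
\sum_{x\in\Omega_k}\zeta_x(Q\zeta)(x)\le\log2+C|\zeta|_k\big(1+(e^k/R)^\eta\log R\big).
\]
Multiply by $\omega_k^2=e^{-2\theta_1|k-k_*|}$ and sum over $k\le\log(\vt R)$. Lemma \ref{lem:coer}(b) and the Cauchy--Schwarz inequality yield
\[
|\zeta|_{k_*}^2\le\|\zeta\|_\omega^2\le C\sum_{k\le\log R}\omega_k^2\big(1+(e^k/R)^{2\eta}\log^2R\big)\le C\beta_{k_*}^2 ,
\]
because $\theta_1<\eta$. This proves (b).

For $0<|x|,|y|\le e^{k+1}$, the quantity $|\cov[W(x)-W(y),U(x_i)]|$ is at most $C|x-y|^H$. It is also at most $Ce^{kH}(e^{-\eta|k(x)-k(x_i)|}+e^{-\eta|k(y)-k(x_i)|})$. Interpolating between the two bounds gives
\[
C|x-y|^\gamma e^{k(H-\gamma)}\big(e^{-2\theta_1|k(x)-k(x_i)|}+e^{-2\theta_1|k(y)-k(x_i)|}\big).
\]
Now use \eqref{eq:ibp}, (b) and $\beta_j\le\beta_{j'}e^{\theta_1|j-j'|}$ to get $\Theta_k(E_VW)\le C\beta_k$. With \eqref{eq:chain}, this proves (c).
\end{proof}

Fix a smooth convex function $\chi$ with bounded first and second derivatives, such that $\chi=0$ on $(-\infty,0]$, $\chi>0$ on $(0,\infty)$ and $\chi(1)\ge1$. A wall $\pm U(x)\le b$ is the limit of the terms $\chi(j(\pm U(x)-b))$ as $j\to\infty$, and the reweighted laws converge in total variation. By (W4), upper walls at $|x|\le\vt R$ give near terms. All other walls lie beyond $\pm2c_1R^H$ in the scale of $W$, and give far terms. So Lemma \ref{lem:mass}(c) holds for $\nu$, and for any combination of these walls with penalty terms.

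These terms keep their type if they are moved inward by $t\le\min(\delta_0,c_1K^{-H})$ in the scale of $U$. The same is true of additional near terms of the form $\chi(jU(x))$. Integrating Lemma \ref{lem:mass}(b) along the move gives the following fact, which also passes to the limit of walls:
\begin{equation}\label{eq:move}
\text{moving such terms in $\Omega_k$ inward by $t$ multiplies $Ee^{-V}$ by at least $1-C\beta_kt$.}
\end{equation}
In particular, with $\Phi=\max(W-u,l-W)$,
\begin{equation}\label{eq:repel}
\nu\big[\Phi(x)>-t|x|^H\text{ for some }x\in D\cap\Omega_k\big]\le C\beta_kt .
\end{equation}
After enlarging $C$, this holds for all $t>0$.

\begin{prop}\label{prop:limit}
The field $\Bd$ exists. For every admissible sequence, $\nu$ converges to the law of $\Bd$, weakly for the topology of locally uniform convergence.
\end{prop}

\begin{proof}
Lemma \ref{lem:mass}(c) gives tightness. Take two admissible sequences and a finite set $I_0\subset\RR^N\setminus\{0\}$. We show that the bounded Lipschitz distance between their marginals on $I_0$ tends to zero. We drive both fields by the same noise and use convexity, in the spirit of \citet{FS}. Let $L$ be a large integer. Constants do not depend on $L$, and $o(1)$ refers to $R\to\infty$ with $L$ fixed.

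\emph{Step 1: a common penalty.} Call $\{|k(x)|\le L\}$ the window. Choose a subset $F$ of $\Pi$ in the window, with at most $L^C$ points, such that each $x\in\Pi$ in the window is within $L^{-3/\gamma}|x|$ of $F$. Define $\nu_L$ by removing the upper walls in the window and adding the terms $\chi(L^2U(y))$, $y\in F$. We claim that $\nu$ and $\nu_L$ are eventually within $C/L$ in total variation. (For $N=1$, $F$ is empty and eventually $\nu_L=\nu$.)

Let $A$ be the event that $U\le0$ on $F$ and on the part of $D$ in the window. The two laws agree given $A$, so it is enough to bound $\nu(A^c)+\nu_L(A^c)$.

By (W3), each point $x$ of $F$ is eventually within $2L^{-3/\gamma}|x|$ of $D$. Likewise, each point $x$ of $D$ in the window is eventually within that distance of $F$. Across such a pair, $U$ changes by at most $CL^{-3}\max_{|k|\le L+1}\Theta_k$. By Lemma \ref{lem:mass}(c), under either law this is at most $L^{-2}$ outside an event of probability $CLe^{-L^2/C}$.

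Under $\nu$, it remains to bound the probability that $U(x)>-L^{-2}$ for some $x\in D$ with $|k(x)|\le L+1$. There $u(x)/|x|^H\to0$, so \eqref{eq:repel} gives $C/L$.

Under $\nu_L$, it remains to bound the probability that $U(y)>-L^{-2}$ for some $y\in F$. Move the new terms in one shell inward by $2L^{-2}$. This never increases the weight $e^{-V}$. If the event occurs in that shell, convexity shows that the weight is multiplied by at most $e^{-\chi(1)}\le e^{-1}$. So \eqref{eq:move} gives probability at most $CL^{-2}$ per shell, and the claim follows.

At a further cost of $1/L$, replace the remaining walls by penalty terms. We work with the resulting laws $P_V$ from now on.

\emph{Step 2: coupling.} We use F\"ollmer's construction; see \citet{Lehec}. Let $g>0$ be a function on a Euclidean space such that $\nabla\log g$ is bounded and Lipschitz. Let $\mathsf b$ be a Brownian motion with filtration $\mathcal F_t$ and heat semigroup $\mathsf P_t$. The equation $d\mathsf z_t=d\mathsf b_t+\nabla\log\mathsf P_{1-t}g(\mathsf z_t)\,dt$, $\mathsf z_0=0$, has a strong solution. The law of $\mathsf z_1$ is the standard Gaussian law reweighted by $g$, and the drift equals $E[\nabla\log g(\mathsf z_1)\mid\mathcal F_t]$.

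Let $I=F\cup I_0$. Write the Gaussian values of $U$, on $I$ and at all penalty points, as a matrix times a standard Gaussian vector. After a rotation, the rows indexed by $I$ are $(Q_{I\times I}^{1/2},0)$. Apply the construction with $g=e^{-V}$. It realizes these values, with their law under $P_V$, as
\[
U(x)=\xi(x)-\int_0^1\sum_iQ(x,x_i)\lambda_i(t)\,dt,\qquad\lambda_i(t)=E[\lambda_i\mid\mathcal F_t],
\]
where $\xi$ is centered Gaussian with covariance $Q$. Use the same Brownian motion for the second sequence, whose quantities carry a prime. By (W2), $\xi-\xi'\to0$ in $L^2$ on $I$.

From now on $\lambda=(\lambda_y)_{y\in F}$ denotes only the terms $\lambda_y=L^2\chi'(L^2U(y))$, which lie in $[0,CL^2]$. Apply Lemma \ref{lem:mass}(a) to the far terms, Lemma \ref{lem:mass}(b) to the near terms outside the window, and (W2) to the terms on $F$. For $x\in I$ this gives
\begin{equation}\label{eq:rep}
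U(x)=\xi(x)-\int_0^1(Q^0\lambda(t))(x)\,dt+\mathsf e(x),\qquad E|\mathsf e(x)|\le Ce^{-\eta(L-|k(x)|)}+o(1).
\end{equation}
Take $\theta=L^{-1/2}$ and $\omega_k=e^{-\theta|k|}$. For large $L$ we have, eventually,
\begin{equation}\label{eq:small}
E\sum_{y\in F}\omega(y)^2(\lambda_y+\lambda_y')\big(|\mathsf e(y)|+|\mathsf e'(y)|+|\xi(y)-\xi'(y)|\big)\le L^Ce^{-2\sqrt L}+o(1)\le\theta .
\end{equation}

\emph{Step 3: an energy bound.} Multiply \eqref{eq:rep} at $y\in F$ by $\omega(y)^2\lambda_y$, sum, and take expectations. Inside the time integral, $\lambda_y$ may be replaced by $\lambda_y(t)$. Since $\lambda_yU(y)\ge0$,
\[
E\int_0^1\langle\omega^2\lambda(t),Q^0\lambda(t)\rangle\,dt\le\sum_{y\in F}\omega(y)^2E[\lambda_y\xi(y)]+\theta .
\]
We have $E[\lambda_y\xi(y)]\le(\log L)E\lambda_y+CL^2E(\xi(y)-\log L)_+$, and the last term decays faster than any power of $L$. Also, $\sum_y\omega(y)^2E\lambda_y\le C/\theta$ by Lemma \ref{lem:mass}(b). Hence Lemma \ref{lem:coer}(b) gives
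\begin{equation}\label{eq:energy}
E\int_0^1\|\lambda(t)\|_\omega^2\,dt\le C\theta^{-1}\log L .
\end{equation}
The same bound holds for $\lambda'$.

\emph{Step 4: comparison.} Put $\zeta=\lambda-\lambda'$. By convexity of $\chi$, we have $\zeta_y(U(y)-U'(y))\ge0$. Subtract the two versions of \eqref{eq:rep}, multiply by $\omega(y)^2\zeta_y$, sum, and use \eqref{eq:small}. This gives $E\int_0^1\langle\omega^2\zeta(t),Q^0\zeta(t)\rangle\,dt\le\theta$. By Lemma \ref{lem:coer}(a) and \eqref{eq:energy},
\[
E\int_0^1\langle\omega\zeta(t),Q^0\omega\zeta(t)\rangle\,dt\le C\theta\log L .
\]
Let $x\in I_0$. Since $Q^0(x,x)=1$, we have $|(Q^0\omega\zeta(t))(x)|^2\le\langle\omega\zeta(t),Q^0\omega\zeta(t)\rangle$. Moreover, Lemma \ref{lem:mass}(b) gives
\[
E|(Q^0(1-\omega)\zeta(t))(x)|\le C\sum_ke^{-\eta|k-k(x)|}\theta|k|\le C\theta ,
\]
where $C$ now depends on $I_0$. So \eqref{eq:rep} yields $\limsup E|U(x)-U'(x)|\le C(\theta\log L)^{1/2}$. Both this bound and the error in Step 1 vanish as $L\to\infty$.

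Subsequences of admissible sequences are admissible. Therefore all admissible sequences converge, and they have the same limit.

Finally, take $W=B$, $R=\varrho^2$, $\Omega=\{|x|\le R\}$, $u=0$ and $l=-\infty$. Let $D$ be a fine net of $\Pi\cap\{1/\varrho\le|x|\le\varrho\}$. This is admissible as $\varrho\to\infty$. By Lemma \ref{lem:coer}(c), the conditioning event in Definition \ref{def:kappa} has positive probability. If $D$ is fine enough, the corresponding conditional law is thus within $1/\varrho$ of $\nu$ in total variation. So the common limit is $\Bd$.
\end{proof}

\subsection{The leading term}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:reduce}, it suffices to study $F_\tau$ as $\tau\to0$. We may decrease $\eta$ so that $\eta\le1-H$. Put $\ve=\tau^{H/(1-H)}$. Let $D_\tau$ be a maximal $\tau^{4/(1-H)}$-separated subset of $\Gamma$, and put $T_D=\max_{D_\tau}|G|$. Assumption \ref{as:2}(a) gives $|f|\ge\dist(\cdot,\Gamma)/C$ on $S$. The H\"older constant $\Theta$ of $G$ for the exponent $H/2$ has Gaussian tails.

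\emph{Step 1: the field seen from its maximum.} Let $s\in D_\tau$, and let $t$ lie in a fixed compact subset of $(0,\infty)$. Put $g=|\Lambda(s)^{-T}\nabla f(s)|$ and $R=(g/\tau)^{1/(1-H)}$, so that $R^{-H}=\ve w(s)$. Choose an orthogonal matrix $O$ with $O^T\Lambda(s)^{-T}\nabla f(s)=-ge_N$. Define
\begin{gather*}
s_x=s+R^{-1}\Lambda(s)^{-1}Ox,\qquad\Omega=\{x:s_x\in S\},\qquad D=\{x\ne0:s_x\in D_\tau\},\\
W(x)=R^H\big(G(s_x)-\cv(s_x,s)G(s)\big),\qquad \bar f(x)=R^Hf(s_x)/\tau,\\
u(x)=tR^H(1-\cv(s_x,s)),\qquad l(x)=-tR^H(1+\cv(s_x,s)).
\end{gather*}
The field $W$ is independent of $G(s)$. Given $G(s)=t$, we have $\Phi(x)=R^H(|G(s_x)|-t)$, and $T_D=t$ means that $l\le W\le u$ on $D$. Let $Z(s,t)$ be the probability of this event, and let $\nu_{s,t}$ be the conditioned law.

Every sequence of these systems with $\tau\to0$ is admissible. Indeed,
\[
R^{-2H}\cov[W(x),W(y)]=\cov[G(s_x)-G(s),G(s_y)-G(s)]-\tfrac14v(s_x,s)v(s_y,s).
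\]
The last term contributes at most $C(|x||y|/R^2)^H$ to $|Q|$. Also, regression on $G(s)$ can only reduce the variance of an increment. So Assumption \ref{as:2}(d) gives (W1). Condition (W2) follows from Assumption \ref{as:2}(c) when $|k(x)-k(y)|$ is bounded, and from the decay of both kernels otherwise. Condition (W3) holds because $\Gamma$ is a compact $C^1$ hypersurface and the spacing of $D$ has order $R^{-3}$. Finally, Assumption \ref{as:2}(b) and (c) show that on $\Gamma\times\Gamma$ we have $v(s,s')\asymp|s-s'|^{2H}$ and $1+\cv\ge1/C$. This gives (W4).

The bounds and limits below hold along every such sequence. They are therefore uniform in $s$ and $t$.

\emph{Step 2: the overshoot.} Under $\nu_{s,t}$ consider
\[
X=R^H(T_\tau(G)-t)=\max\Big\{\sup_{\bar f\le0}(W-u+\bar f),\ \sup_{\bar f\ge0}(l-W-\bar f)\Big\}.
\]
Let $X^{(j)}$ be the same expression restricted to $|x|\le e^j$. Then $0\le X^{(j)}\le X\le X^{(j)}+\sum_{k\ge j}X_k$, where $X_k=\sup_{\Omega_k}(\Phi-|\bar f|)_+$. Locally uniformly, $u\to0$, $l\to-\infty$ and $\bar f(x)\to-x_N$. By Proposition \ref{prop:limit}, $X^{(j)}$ converges in law to the supremum of $\Bd(x)-x_N$ over $\{|x|\le e^j,\ x_N\ge0\}$.

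We bound $X_k$ for $k\ge0$. Let $x\in\Omega_k$, let $y$ be a nearest point of $D\cup\{0\}$, and put $d=|x-y|\le|x|$. Then $|\bar f(x)|\ge(d-1)/C$. The increments of $u$ and $l$ are at most $Cd^H$, because $|\cv(s_x,s)-\cv(s_y,s)|\le v(s_x,s_y)^{1/2}$. By Young's inequality and the choice of $\gamma$,
\[
\Phi(x)-|\bar f(x)|\le\Phi(y)+C(1+\Theta_{k+1})e^{k(H-\gamma)}d^\gamma-\frac{d-1}C\le\Phi(y)+\Xi_k-\frac dC,
\]
where $\Xi_k=C(1+\Theta_{k+1})^{1/(1-\gamma)}e^{kH/8}$. Since $\Phi(y)\le0$, we get $X_k\le\Xi_k$.

Suppose that $X_k>0$ and $\Xi_k\le e^{kH/4}$. Then some such $y$ has $\Phi(y)>-e^{kH/4}$ and $d\le Ce^{kH/4}$. For large $k$ this forces $y\in D$ and $|k(y)-k|\le1$. By \eqref{eq:repel}, the probability of this is at most $C(1+k)e^{-3kH/4}$. Using Lemma \ref{lem:mass}(c) for the moments of $\Xi_k$, we obtain
\[
EX_k^2\le C(1+k)e^{-kH/4}+e^{-3kH/2}E\,\Xi_k^8\le Ce^{-kH/8}.
\]
Also $X^{(0)}\le C(1+\Theta_0)$. Hence $X$ is bounded in $L^2$, and it converges in law to $X_\infty=\sup_{x_N\ge0}(\Bd(x)-x_N)$. In particular $\kappa=EX_\infty<\infty$. This covers every $(H,N)$, by the examples \eqref{eq:example}.

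By reflection symmetry, $B(e_N)-B(-e_N)$ is independent of the pair consisting of $B|_\Pi$ and $B(e_N)+B(-e_N)$. So $\Bd(e_N)$ is the sum of a non-degenerate Gaussian variable and an independent variable. It exceeds $2$ with positive probability, and thus $\kappa>0$.

Next put $T^\circ=\max_{D_\tau}(|G|+\kappa\ve w)$. Under $\nu_{s,t}$,
\[
X^\circ=R^H(T^\circ-t)=\max_{x\in D\cup\{0\}}\big(\Phi(x)+\kappa w(s_x)/w(s)\big)\in[\kappa,C].
\]
On $|x|\le e^j$ the ratio $w(s_x)/w(s)$ tends to one. By \eqref{eq:repel}, the points with $|x|>e^j$ give a positive value with probability at most $C\sum_{k\ge j}(1+k)e^{-kH}$. So $X^\circ\to\kappa$ in probability.

\emph{Step 3: summing over the maximizer.} Let $T$ be either $T_\tau(G)$ or $T^\circ$. In both cases $T\ge T_D$. We first check that $P[T_D\le a/2,\ T>a]=o(\ve)$. For $T^\circ$ this event is eventually empty. For $T_\tau(G)$, points within $\sqrt\tau$ of $D_\tau$ contribute at most $T_D+\Theta\tau^{H/4}$, and all other points contribute at most $\|G\|-\tau^{-1/2}/C$. So the probability decays faster than any power of $\tau$.

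By Assumption \ref{as:2}(b), $|G|$ has a unique maximizer on $D_\tau$ almost surely. The part of $P[a/2<T_D\le a<T]$ in which this maximizer is $s$ and $G(s)>0$ equals
\begin{equation}\label{eq:palm}
\int_{a/2}^a\varphi(t)Z(s,t)\,\nu_{s,t}[T>a]\,dt .
\end{equation}
The function $Z(s,\cdot)$ is non-decreasing, and it is log-concave by Pr\'ekopa's theorem. Lemma \ref{lem:coer}(c) gives $Z(s,a/4)\ge R^{-C}$. Therefore
\[
e^{-C(a-t)\log R}\le Z(s,t)/Z(s,a)\le1,\qquad a/2\le t\le a .
\]
Substitute $t=a-R^{-H}y$ in \eqref{eq:palm}, and divide by $R^{-H}\varphi(a)Z(s,a)$. The event $T>a$ becomes $X>y$ or $X^\circ>y$. By Step 2, the integrand is at most $C\min(1,y^{-2})$. For almost every $y$ it converges, to $P[X_\infty>y]$ in the first case and to $1\{y<\kappa\}$ in the second. Both limits have integral $\kappa$.

So for both choices of $T$, the integral \eqref{eq:palm} equals $(\kappa+o(1))\ve w(s)\varphi(a)Z(s,a)$, uniformly in $s$ and locally uniformly in $a$. The case $G(s)<0$ follows on replacing $(G,f)$ by $(-G,-f)$. Thus, for both choices,
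\[
P[T_D\le a<T]=(\kappa+o(1))\,\ve\,J_\tau(a)+o(\ve),\qquad J_\tau(a)=2\varphi(a)\sum_{s\in D_\tau}w(s)Z(s,a).
\]
For $T=T^\circ$, Lemma \ref{lem:anti} bounds the left side by $C\ve$. Hence $J_\tau(a)$ is bounded. Subtracting the two expansions gives $F_\tau(a)=P[T^\circ\le a]+o(\ve)$.

By the choice of $D_\tau$ and the uniform continuity of $w$,
\[
0\le\sup_\Gamma(|G|+\kappa\ve w)-T^\circ\le\Theta\ve^2+o(\ve).
\]
Another application of Lemma \ref{lem:anti} proves (a).

\emph{Step 4: the derivative.} The function $z\mapsto P[\,|G|\le a-zw\text{ on }\Gamma\,]$ is log-concave and positive near zero. So its right derivative $-J(a)$ at zero exists and is finite. The function is at most $\Psi(a-z\min w)$ for $z\ge0$, which gives $J(a)\ge\Psi'(a-)\min w$. On $(0,\infty)$, $\log\Psi$ is concave and negative, and it tends to zero at infinity. Hence $\Psi'(a-)>0$. Now (b) follows from (a).
\end{proof}

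\subsection{General linear models}

Under Assumption \ref{as:3}, the fields $z$, $G_n$ and $G$ have sub-Gaussian increments, uniformly in $n$. By chaining, their supremum norms and their H\"older constants for the exponent $H/2$ have uniformly Gaussian tails. Let $\pi$ map each point of $S$ to a nearest point of a net with mesh $n^{-8/H}$ and at most $n^C$ points.

\begin{proof}[Proof of Proposition \ref{prop:glm}]
The H\"older bound gives tightness, and Lindeberg's theorem gives convergence of the marginals. If $z$ is Gaussian, then $G_n$ has the law of $G$.

For general $z$ we use Theorem 2.1 of \citet{CCKK22} in the following form. Consider $n$ independent centered vectors in $\RR^d$ whose entries have sub-Gaussian norm at most $K'$, with average variance one in each coordinate. On every rectangle, their normalized sum and the centered Gaussian vector with the same covariance differ in probability by at most $C(K')(\log^5(dn)/n)^{1/4}$.

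Apply this to the values of $\sqrt n\,q_jz_j$ on the net. For $T$ as in Lemma \ref{lem:anti}, the event $T(g\circ\pi)\le a$ is a rectangle in the values of $g$ on the net. With probability $1-O(1/n)$, we have $|T(g)-T(g\circ\pi)|\le1/n$ for $g=G_n$, and likewise for $g=G$. Since $T(G)$ has a Lipschitz distribution function, the bound on $\rho_n$ follows. It is $o(\ve_n)$ if $H<1/3$. The last claim is then Theorem \ref{thm:main}(b).
\end{proof}

For Theorem \ref{thm:boot} we need a Gaussian comparison that is linear in the relative error of the correlations. \citet{LM} also give a near-linear comparison. The short proof below applies the normal cone argument of \citet{Naz} to faces of codimension two; see also \citet{FKLZ}.

\begin{lem}\label{lem:comp}
Let $\Sigma,\Sigma'$ be $d\times d$ correlation matrices with $|\Sigma'_{ij}-\Sigma_{ij}|\le\delta(1-\Sigma_{ij}^2)$, where $\delta\le1/4$. Then $N(0,\Sigma)$ and $N(0,\Sigma')$ differ by at most $C\delta\log(2d)$ on every rectangle, with an absolute constant $C$.
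\end{lem}

\begin{proof}
By adjoining the negatives of all coordinates, we may consider sets $\{x\le b\}$. By mixing both matrices with a small multiple of the identity, we may take them non-singular. Both operations preserve the hypothesis. Every matrix $(r_{ij})$ on the segment between them satisfies $|\Sigma'_{ij}-\Sigma_{ij}|\le2\delta(1-r_{ij}^2)$.

Write $r_{ij}=\langle v_i,v_j\rangle$ with linearly independent unit vectors $v_i$. Let $F_{ij}$ be the face of the polyhedron $\{x:\langle v_k,x\rangle\le b_k\text{ for all }k\}$ on which constraints $i$ and $j$ are active. Let $m_{ij}$ be the integral of the standard Gaussian density over $F_{ij}$. By Plackett's identity, the derivative of the probability in $r_{ij}$ is $m_{ij}(1-r_{ij}^2)^{-1/2}$. It is therefore enough to show that
\[
\sum_{i<j}m_{ij}(1-r_{ij}^2)^{1/2}\le C\log(2d).
\]
All points of $F_{ij}$ have the same projection $y_{ij}$ on the span of $v_i$ and $v_j$, and $m_{ij}\le e^{-|y_{ij}|^2/2}$. So the pairs with $|y_{ij}|^2>4\log(2d)$ contribute at most one.

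The sets $F_{ij}+\operatorname{cone}(v_i,v_j)$ are disjoint up to null sets, because the nearest point in the polyhedron is unique. The cone has angle at least $(1-r_{ij}^2)^{1/2}$. Integrating over its part within radius $1/(1+|y_{ij}|)$ shows that the set has Gaussian measure at least $m_{ij}(1-r_{ij}^2)^{1/2}(1+|y_{ij}|)^{-2}/C$. These measures sum to at most one, which bounds the contribution of the remaining pairs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
Put $e_n=(\log n/n)^{1/2}$ and $\delta_n=e_n^{1-1/m}$. With probability $1-O(1/n)$, the following hold:
\begin{itemize}
\item $\|G_n\|\le C\sqrt{\log n}$, and each $z_j$ has H\"older constant at most $C\sqrt{\log n}$.
\item For all $s,t$ in the net, the Gram matrix of $\mathbf R(s)/(\sqrt n\sigma(s))$ and $\mathbf R(t)/(\sqrt n\sigma(t))$ lies between $1-Ce_n$ and $1+Ce_n$ times the covariance matrix of $(z(s),z(t))$.
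\end{itemize}
For the second statement, whiten $(z(s),z(t))$ and use Bernstein's inequality with a union bound. Projecting out the $p$ columns of $\X$ changes the whitened Gram matrix by only $O(\log n/n)$, with the same probability. Fix data for which both statements hold. Then $\|\hat\sigma/\sigma-1\|\le Ce_n$ and $\|\hat f-f\|\le Ce_n$.

\emph{Step 1: the bootstrap field.} A planar linear map with condition number $1+O(e_n)$ changes an angle $\theta$ by $O(e_n\sin\theta)$. So on the net, the correlations of $G^*$ differ from $\cv$ by at most $Ce_n(1-\cv^2)$, and Lemma \ref{lem:comp} applies there.

For a continuous, centered, unit variance Gaussian field $\xi$, Lemma \ref{lem:anti} shows that replacing $\xi$ by $\xi\circ\pi$ changes band probabilities by at most $E[\|\xi\|\,\|\xi-\xi\circ\pi\|]$. This is $O(1/n)$ for $G$. It is also $O(1/n)$ for $G^*$, because $\|G^*\|\le|\mathbf g|$ and $\|G^*-G^*\circ\pi\|\le C|\mathbf g|n^{-4}\sqrt{\log n}$, where $\mathbf g=(g_j)$. Thus, given the data,
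\[
\rho(G^*,G)\le Ce_n\log n .
\]

\emph{Step 2: the estimated signal.} By uniform continuity of $f$, we have $\|\tilde f-f\|\to0$. In a fixed neighbourhood of $\Gamma$,
\[
|\tilde f-f|+|\nabla\tilde f-\nabla f|\le C(e_n/h+h^{m-1})\le C\delta_n .
\]
Choose $b>0$ so small that $\{|f|\le4b\}$ lies in this neighbourhood and in the interior of $S$, with $\nabla f\ne0$ there. On $\{|f|\le3b\}$, the implicit function theorem gives a solution $\lambda(s)=O(\delta_n)$ of
\[
\tilde f\big(s+\lambda(s)\nabla f(s)\big)=f(s).
\]
Differentiating this equation, and using that $f$ is $C^2$, gives $\nabla\lambda=O(\delta_n)$.

Multiply $\lambda$ by a fixed smooth cutoff that equals one on $\{|f|\le2b\}$ and is supported in $\{|f|<3b\}$. Put $\psi=\mathrm{id}+\lambda\nabla f$. The supremum norm and the Lipschitz constant of $\psi-\mathrm{id}$ are $O(\delta_n)$. So $\psi$ is a diffeomorphism of $\RR^N$ that fixes the complement of $S$, and it maps $S$ onto $S$.

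We have $\tilde f\circ\psi=f$ on $\{|f|\le2b\}$, and $|\tilde f\circ\psi|>b$ on the rest of $S$. Hence
\[
T^{\tilde f}_{\tau_n}(g)=T^f_{\tau_n}(g\circ\psi)\qquad\text{whenever }\|g\|\le b/\tau_n .
\]
Assumption \ref{as:4}(b), Lemma \ref{lem:comp} and the discretization in Step 1 give $\rho(G\circ\psi,G)\le C\delta_n\log n$.

\emph{Step 3: coverage.} By Steps 1 and 2, the conditional distribution function of $T^{\tilde f}_{\tau_n}(G^*)$ is uniformly within $d_n=C\delta_n\log n$ of $F_{\tau_n}$. Choose deterministic $a_\pm$ with $F_{\tau_n}(a_\pm)=1-\alpha\pm2d_n$. They stay in a compact subset of $(0,\infty)$, and $a_-\le\hat a\le a_+$. The effective threshold $\hat a\hat\sigma/\sigma$ therefore lies between $a_--Ce_n$ and $a_++Ce_n$.

Coverage is monotone in the threshold. So the coverage probability lies between $P_n(a_--Ce_n)-C/n$ and $P_n(a_++Ce_n)+C/n$. The theorem follows from \eqref{eq:reduce}, because $F_{\tau_n}$ is Lipschitz with constant $E\|G\|$.
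\end{proof}

\end{document}
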